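\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ball}{\mathbb{B}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\HF}{\operatorname{HF}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Kernel approximation on algebraic varieties via diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altschuler and Parrilo proved that the rank needed to approximate a smooth kernel over a real algebraic variety is controlled by the dimension and degree of the variety, in both the high-precision and the high-dimensional regime. We give a simpler proof, in which both rates follow from one rank bound for polynomial kernels. The link between the regimes is that the kernel $(1-\|x-y\|^2/4)^n$ is diagonally dominant on well-separated points, so its rank bounds their number. The variety therefore has a small net, and Hoeffding's inequality finishes the proof. No norming sets, Fekete points, tensorization or frequency truncation are needed. The argument applies to unmodified Random Fourier Features and removes the variety's dimension from inside the logarithm.
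\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ be a kernel on a subset $\cX$ of the unit ball $\ball \subset \R^d$. How small can the rank of a kernel $\widehat K$ be if
\[
\sup_{x,y\in\cX} |K(x,y)-\widehat K(x,y)| \leq \eps\,?
\]
When $\cX$ is the whole ball, there are two classical answers.
\begin{itemize}
\item \underline{High precision.} If $K$ is smooth and isotropic, polynomial approximation gives rank $O(\log 1/\eps)^d$.
\item \underline{High dimension.} If $K$ is positive definite and translation-invariant with curvature $\sigma_K^2$, the Random Fourier Features (RFF) of Rahimi and Recht~\cite{RR} give rank $O(d\,\eps^{-2}\log(\sigma_K/\eps))$.
\end{itemize}
Altschuler and Parrilo~\cite{AP} showed that when $\cX$ lies on an algebraic variety, the dimension of the variety can take over the role of $d$ in both answers.

\paragraph*{Key issue: passing from a finite set to the variety.} Most of the work in~\cite{AP} goes into the second rate. RFF is accurate on any fixed finite set of moderate size, and this must be extended to all of $\cX$. On a ball one uses a net. On a variety, which may be singular, \cite{AP} instead converts the error into a polynomial and builds a finite set that controls all polynomials of that degree. We show that a net works after all, and that the rank bound behind the first rate already supplies one.

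\subsection{Contribution: one rank bound for both regimes}

We prove the main result of~\cite{AP} (Theorem~1.1 there, made precise in Theorems~3.1 and~4.1) in the following slightly stronger form.

\begin{theorem}[Informal statement]\label{thm:informal}
Let $\cX=V\cap\ball$, where $V\subset\R^d$ is an equidimensional real variety of dimension $k$ and degree $D$. For the two classes of kernels above, uniform error $\eps$ on $\cX\times\cX$ is achieved with the following ranks.
\begin{itemize}
\item \underline{High precision (Theorem~\ref{thm:hp}).} $\quad r = D\cdot O(\log 1/\eps)^k$.
\item \underline{High dimension (Theorem~\ref{thm:hd}).} $\quad r = O\big(\eps^{-2}\,(k\log(2+\sigma_K/\eps)+\log D)\big)$.
\end{itemize}
\end{theorem}

\paragraph*{Remarks.}
\begin{description}
\item \emph{What is simpler.} The high-dimensional proof in~\cite{AP} truncates the Fourier measure, approximates both the truncated kernel and its random sample by polynomials, bounds the Lebesgue constant of Fekete sets, tensorizes to make the loss constant, and applies the resulting norming inequality in each variable. We replace these five steps by one diagonally dominant matrix and the triangle inequality. The high-precision proof in~\cite{AP} is already short. We keep its construction and only bypass its exact rank formula.

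\item \emph{What is stronger.} The high-dimensional rate in~\cite{AP} is $O(\eps^{-2}k\log(\sigma_Kk/\eps))$ for $D\leq e^k$, with an additional $\eps^{-2}(\log D+k\log\log D)$ for general $D$. The terms $k\log k$ and $k\log\log D$ do not arise here.

\item \emph{What is quoted.} We use Bochner's theorem, Hoeffding's inequality, and the textbook facts on varieties listed in \S\ref{ssec:ag}. We use no lemma of~\cite{AP}. Both proofs need Chardin's bound on the Hilbert function; it is quoted in~\cite{AP}, and we include a proof.
\end{description}

\subsection{Techniques}

If $p$ is a univariate polynomial of degree $n$, then the kernel $p(\|x-y\|^2)$ has rank at most $D\binom{2n+k}{k}$ on $V$. We apply this to two choices of $p$.

\paragraph*{High-precision approach.} As in~\cite{AP}, choose $p$ so that this kernel is close to $K$.

\paragraph*{High-dimensional approach.} Choose $p(t)=(1-t/4)^n$. On $N$ points at mutual distances greater than $\eta$, the kernel matrix is diagonally dominant once $n\approx\eta^{-2}\log N$, and so it has rank $N$. Thus $N$ is bounded by a polynomial in $\log N$, which forces $\log N=O(k\log(2/\eta)+\log D)$. A union bound over a net of this size gives the claimed rate.

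\subsection{Related work}

\paragraph*{Random features.} Hoeffding's inequality on a net is the original analysis of RFF~\cite{RR}; see~\cite{DD} for a recent net argument on manifolds of positive reach. We control the discretization error by a single bounded function, which is the standard bracketing device of empirical process theory~\cite[Chapter~19]{vdV}. The idea that the Hilbert function should govern the size of the union bound is due to~\cite{AP}.

\paragraph*{Nets on varieties.} \underline{Slicing.} Forbes and Shpilka~\cite{FS} and Zhang and Kileel~\cite{ZK} construct nets by induction on hyperplane sections; see also Basu and Parida~\cite{BP}. The entropy bound of~\cite{ZK} contains a term $k\log d$ and is stated in terms of the number of connected components of sections, which can far exceed $D$. Substituting it into~\cite{RR} therefore does not give Theorem~\ref{thm:informal}.

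\underline{Volume.} A packing bound free of $d$ can also be derived from Lelong's lower bound on the volume of a complex variety in a ball, as in Gromov's work on entropy~\cite{Gro}. We thus claim no novelty for the existence of such a bound. That route needs integration on singular analytic sets in addition to the rank bound, which the high-precision rate requires anyway. Ours needs only the rank bound.

\underline{Counting.} Bounding a point configuration by the rank of a polynomial kernel matrix is a classical method; see Koornwinder~\cite{Koo} and, for entrywise powers of nearly diagonal matrices, Alon~\cite{Alon}. The closing step of bounding a packing number by a polynomial in its own logarithm also appears in~\cite[Lemma~A.1]{UCB}, which treats polynomial images using random hyperplanes and Warren's theorem.

\subsection{Outline}

After the preliminaries in \S\ref{sec:prelim}, we prove the high-precision rate in \S\ref{sec:hp} and the high-dimensional rate in \S\ref{sec:hd}. Two variants are discussed in \S\ref{sec:discussion}. Appendix~\ref{app:hf} proves Chardin's bound.

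\section{Preliminaries}\label{sec:prelim}

\underline{Notation.} Norms are Euclidean and logarithms are natural. An \emph{$\eta$-net} of $\cX$ is a subset $S\subset\cX$ such that every point of $\cX$ is within distance $\eta$ of a point of $S$.

\subsection{Kernels}

A \emph{kernel} on $\cX$ is a symmetric function $K:\cX\times\cX\to\R$. Its \emph{rank} is the least $r$ such that $K(x,y)=\sum_{i=1}^r\phi_i(x)\psi_i(y)$ for some functions $\phi_i,\psi_i:\cX\to\R$. We work under the two hypotheses used in~\cite{AP}, one for each regime.

\begin{assumption}\label{as:smooth}
$K(x,y)=f(\|x-y\|^2)$, and for some $\alpha>0$ and $0<\beta<1$ the following holds: for each $n\geq1$, some polynomial $p_n$ of degree at most $n$ has $|f-p_n|\leq\alpha\beta^n$ on $[0,4]$.
\end{assumption}

\begin{assumption}\label{as:rff}
The kernel $K$ on $\R^d$ is translation-invariant, continuous and positive semidefinite, satisfies $K(0,0)=1$, and has finite curvature $\sigma_K^2$.
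\end{assumption}

For such a kernel, Bochner's theorem provides a probability measure $\mu$ on $\R^d$ with
\begin{equation}\label{eq:bochner}
K(x,y)=\E_{\omega\sim\mu}\cos\langle\omega,x-y\rangle,
\end{equation}
and the \emph{curvature} is $\sigma_K^2=\E\|\omega\|^2$. Given independent samples $\omega_1,\dots,\omega_s\sim\mu$, the RFF kernel is
\begin{equation}\label{eq:rff}
\widehat K_s(x,y)=\frac1s\sum_{i=1}^s\cos\langle\omega_i,x-y\rangle .
\end{equation}
Its rank is at most $2s$, since $\cos(a-b)=\cos a\cos b+\sin a\sin b$.

We use Hoeffding's inequality~\cite{Hoe} in this form: the average of $s$ i.i.d.\ random variables with values in an interval of length $2$ differs from its mean by more than $\tau$ with probability at most $2e^{-s\tau^2/2}$.

\subsection{Algebraic geometry}\label{ssec:ag}

From now on, $V\subset\R^d$ is a real algebraic variety whose irreducible components all have dimension $k$, and $\cX=V\cap\ball$ is nonempty.

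\paragraph*{Dimension and degree.} Let $W$ be the Zariski closure of $V$ in complex projective space $\mathbb{P}^d\supset\C^d$. Its irreducible components also have dimension $k$~\cite{Whi}. A general linear subspace of codimension $k$ meets $W$ transversally in finitely many smooth points, all lying in $\C^d$. Their number is the \emph{degree} $D$ of $V$. Appendix~\ref{app:hf} uses this description and two basic facts about an irreducible complex projective variety $Y$; see~\cite{Mum,Sha}.
\begin{itemize}
\item[(F1)] If $\dim Y\geq1$, then every hyperplane meets $Y$, and each component of the intersection has dimension at least $\dim Y-1$.
\item[(F2)] Every regular function on $Y$ is constant.
\end{itemize}

\paragraph*{Hilbert function.} Let $\HF_V(m)$ be the dimension of the space of functions on $V$ that are restrictions of real polynomials of degree at most $m$.

\begin{lemma}[Chardin~\cite{Cha}; proved in Appendix~\ref{app:hf}]\label{lem:hf}
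$\HF_V(m)\leq D\binom{m+k}{k}$ for all $m\geq0$.
\end{lemma}

\section{Approximation over a variety: high-precision regime}\label{sec:hp}

\begin{theorem}[High-precision rate]\label{thm:hp}
Let $K$ satisfy Assumption~\ref{as:smooth} and let $\eps>0$. Then $K$ is uniformly within $\eps$ on $\cX\times\cX$ of a kernel of rank at most
\[
D\,(5T)^k,\qquad\text{where } T=\max\Big\{1,\ \frac{\log(\alpha/\eps)}{\log(1/\beta)}\Big\}.
\]
\end{theorem}

This is~\cite[Theorem~3.1]{AP} with universal constant $5$. The maximum with $1$ is implicit there, since without it the bound would drop below $1$ as $\eps\to\alpha$. The theorem follows from the rank bound that we use in both regimes.

\begin{prop}[Rank bound]\label{prop:rank}
If $p$ is a univariate polynomial of degree at most $n$, then the kernel $p(\|x-y\|^2)$ has rank at most $D\binom{2n+k}{k}$ on $V$.
\end{prop}

\begin{proof}
Let $\phi_1,\dots,\phi_r$ be a basis for the polynomials of degree at most $2n$ restricted to $V$. For each $y$, the function $x\mapsto p(\|x-y\|^2)$ lies in this space, so it equals $\sum_i\psi_i(y)\phi_i(x)$ for some coefficients $\psi_i(y)$. Lemma~\ref{lem:hf} bounds $r=\HF_V(2n)$.
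\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Take $n=\lceil T\rceil\leq 2T$. The kernel $p_n(\|x-y\|^2)$ has error at most $\alpha\beta^n\leq\eps$ and rank at most $D\binom{2n+k}{k}\leq D(2n+1)^k\leq D(5T)^k$.
\end{proof}

\section{Approximation over a variety: high-dimensional regime}\label{sec:hd}

\begin{theorem}[High-dimensional rate]\label{thm:hd}
Let $K$ satisfy Assumption~\ref{as:rff}, let $\eps,\delta\in(0,1)$, and let
\begin{equation}\label{eq:s}
s\geq\frac{32}{\eps^2}\Big(8k\log\Big(5+\frac{40\sigma_K}{\eps}\Big)+4\log D+\log\frac4\delta\Big).
\end{equation}
With probability at least $1-\delta$, the kernel $\widehat K_s$ in~\eqref{eq:rff}, which has rank at most $2s$, is uniformly within $\eps$ of $K$ on $\cX\times\cX$.
\end{theorem}

\begin{remark}[Comparison with~\cite{AP}]
For $k\geq 1$, $D\leq e^k$ and $\delta=1/2$, the rank is $O(\eps^{-2}k\log(2+\sigma_K/\eps))$. This implies the bound $O(\eps^{-2}k\log(\sigma_Kk/\eps))$ of~\cite[Theorem~4.1]{AP}, where as usual the logarithm is understood to be at least a positive constant. For $\eps\geq1$ the zero kernel suffices, since $|K|\leq1$.
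\end{remark}

We construct the net in \S\ref{ssec:net} and prove the theorem in \S\ref{ssec:pf}.

\subsection{Small nets for varieties}\label{ssec:net}

\begin{prop}[Rank bounds packing]\label{prop:net}
Let $0<\eta\leq1$. If $x_1,\dots,x_N\in\cX$ have pairwise distances greater than $\eta$, then $N\leq D^2(5/\eta)^{4k}$. Consequently, $\cX$ has an $\eta$-net of at most this size.
\end{prop}

\begin{proof}
We may assume $N\geq2$. Set $n=\lceil4\eta^{-2}\log N\rceil$, which is at most $6\eta^{-2}\log N$ because $2\log2>1$. Consider the $N\times N$ matrix
\[
M_{ij}=\big(1-\|x_i-x_j\|^2/4\big)^n .
\]
Its diagonal entries equal $1$. For $i\neq j$ we have $\eta<\|x_i-x_j\|\leq2$, so $0\leq M_{ij}\leq e^{-n\eta^2/4}\leq1/N$. Hence $M$ is strictly diagonally dominant and has rank $N$. By Proposition~\ref{prop:rank} and the binomial theorem, for every $t>0$,
\[
N\leq D\binom{2n+k}{k}\leq D\,\frac{(1+t)^{2n+k}}{t^k}\leq D\,e^{2nt}\,(1+1/t)^k .
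\]
Take $t=\eta^2/24$. Then $e^{2nt}\leq\sqrt N$ and $1+1/t\leq25/\eta^2$, so $\sqrt N\leq D(5/\eta)^{2k}$. This proves the first claim. A maximal family of such points is an $\eta$-net.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hd}}\label{ssec:pf}

Let $\eta=(1+8\sigma_K/\eps)^{-1}$, and let $S$ be an $\eta$-net of $\cX$ of size $N\leq D^2(5/\eta)^{4k}$. Define
\[
g(\omega)=\min\{2,\,2\eta\|\omega\|\},\qquad\text{so that}\qquad \E g\leq2\eta\sigma_K\leq\eps/4 .
\]

\paragraph*{Step 1: Error on the net.} Apply Hoeffding's inequality with $\tau=\eps/4$ to $g$ and to the $N^2$ functions $\omega\mapsto\cos\langle\omega,x'-y'\rangle$ with $x',y'\in S$. The total failure probability is at most $4N^2e^{-s\eps^2/32}$, which is at most $\delta$ by~\eqref{eq:s}. Outside this event,
\[
\frac1s\sum_{i=1}^sg(\omega_i)\leq\frac\eps2
\qquad\text{and}\qquad
|K(x',y')-\widehat K_s(x',y')|\leq\frac\eps4\quad\text{for all }x',y'\in S.
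\]

\paragraph*{Step 2: Error on the whole domain.} Given $x,y\in\cX$, choose $x',y'\in S$ within distance $\eta$ of them. Since the cosine is $1$-Lipschitz and bounded by $1$,
\[
|\cos\langle\omega,x-y\rangle-\cos\langle\omega,x'-y'\rangle|\leq g(\omega)\qquad\text{for every }\omega .
\]
Averaging this once over $\mu$ and once over the sample gives
\[
|K(x,y)-\widehat K_s(x,y)|
\leq\E g+|K(x',y')-\widehat K_s(x',y')|+\frac1s\sum_{i=1}^sg(\omega_i)
\leq\frac\eps4+\frac\eps4+\frac\eps2=\eps .
\]
This completes the proof. \qed

\section{Discussion}\label{sec:discussion}

The same argument covers two side claims of~\cite{AP}.

\paragraph*{Truncated frequencies?} The high-probability bound~\cite[(4.2)]{AP} concerns frequencies drawn from $\mu$ conditioned on $\|\omega\|^2\leq2\sigma_K^2/\eps$. This conditioning does not increase the curvature. By Markov's inequality it discards mass at most $\eps/2$, so it changes~\eqref{eq:bochner} by at most $\eps$. Applying Theorem~\ref{thm:hd} to the conditioned measure gives total error $2\eps$, which recovers that bound after rescaling $\eps$.

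\paragraph*{Ambient dimension inside the curvature?} For the Gaussian kernel $e^{-\|x-y\|^2/2}$ one has $\sigma_K^2=d$, and~\cite[Remark~4.3]{AP} states that a different construction replaces the resulting $\log d$ by $\log k$. With a net, the term can be dropped. Let $\lambda^2$ be the largest eigenvalue of $\E\,\omega\omega^T$, and use $\lambda$ in place of $\sigma_K$ in the definition of $\eta$ and in~\eqref{eq:s}. Fix a map $x\mapsto x'$ to a nearest point of $S$. Since $\E|\langle\omega,u\rangle|\leq\lambda\|u\|$ for all $u$, we have $|K(x,y)-K(x',y')|\leq2\eta\lambda\leq\eps/4$. By the bound on $S\times S$ in Step~1, with probability at least $1-\delta$ the kernel $(x,y)\mapsto\widehat K_s(x',y')$ has error at most $\eps/2$, and its rank is at most $2s$. For the Gaussian, $\lambda=1$. Unlike RFF, this approximation depends on $V$.

\appendix

\section{Bounding the Hilbert function}\label{app:hf}

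The proof below shows that a polynomial of degree $m$ on $V$ is determined by its Taylor expansions to order $m$ at $D$ points. This idea is not ours. As far as we know it is due to Koll\'ar; see~\cite{Cha,Ber}.

\begin{proof}[Proof of Lemma~\ref{lem:hf}]
Let $\ell_1,\dots,\ell_k$ be general affine-linear functions on $\C^d$, which we also regard as linear forms on $\mathbb{P}^d$. By the definition of degree, their common zeros on $W$ are $D$ smooth points $a_1,\dots,a_D\in\C^d$, and at each of these $\ell_1,\dots,\ell_k$ are local coordinates on $W$.

To a complex polynomial $q$ of degree at most $m$, associate its Taylor coefficients of order at most $m$ in these coordinates at $a_1,\dots,a_D$. These are $D\binom{m+k}{k}$ linear functionals of $q$. It suffices to show that if they all vanish, then $q=0$ on $V$. Indeed, this bounds the complex dimension of the space of restrictions to $V$, and real functions that are independent over $\R$ remain independent over $\C$.

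Suppose then that $q\in(\ell_1,\dots,\ell_k)^{m+1}$ in the local ring of $W$ at every $a_j$, and let $z\in V$. If $z$ is one of the $a_j$, then $q(z)=0$. Otherwise, after an invertible linear change of the $\ell_i$, we may assume that $\ell_1(z)\neq0$ and $\ell_2(z)=\dots=\ell_k(z)=0$. Let $Y$ be an irreducible component of $W\cap\{\ell_2=\dots=\ell_k=0\}$ that contains $z$. Every component of $W$ has dimension $k$, so (F1) shows that $\dim Y\geq1$ and that $Y$ meets $\{\ell_1=0\}$. It can do so only at points $a_j$.

After homogenizing $q$, the function $q/\ell_1^m$ is a ratio of two forms of degree $m$, so it is regular on $Y\setminus\{\ell_1=0\}$. Near a point $a_j\in Y$, we have $q=u\,\ell_1^{m+1}$ on $Y$ with $u$ regular, because $\ell_2,\dots,\ell_k$ vanish on $Y$. Thus $q/\ell_1^m=u\,\ell_1$ is regular at $a_j$ too, and vanishes there. By (F2) it is identically zero on $Y$, and therefore $q(z)=0$.
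\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15, 2009.

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755, 2021.

\bibitem{BP} S.~Basu and L.~Parida. Bounds on the realizations of zero-nonzero patterns and sign conditions of polynomials restricted to varieties and applications. arXiv:2411.11729, 2024.

\bibitem{Ber} D.~Bertrand. Upper bounds for (geometric) Hilbert functions. In \emph{Introduction to Algebraic Independence Theory}, Lecture Notes in Math. 1752. Springer, 2001.

\bibitem{Cha} M.~Chardin. Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \emph{Bull. Soc. Math. France}, 117(3):305--318, 1989.

\bibitem{DD} S.~Dutta and K.~Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.

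\bibitem{FS} M.~A. Forbes and A.~Shpilka. A PSPACE construction of a hitting set for the closure of small algebraic circuits. arXiv:1712.09967, 2017.

\bibitem{Gro} M.~Gromov. On the entropy of holomorphic maps. \emph{Enseign. Math.}, 49:217--235, 2003.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Koo} T.~H. Koornwinder. A note on the absolute bound for systems of lines. \emph{Indag. Math.}, 38:152--153, 1976.

\bibitem{Mum} D.~Mumford. \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem{UCB} Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

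\bibitem{Sha} I.~R. Shafarevich. \emph{Basic Algebraic Geometry 1}. Springer, second edition, 1994.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Whi} H.~Whitney. Elementary structure of real algebraic varieties. \emph{Ann. of Math.}, 66:545--556, 1957.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
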